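\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Best constants in Donoho--Stark principles]{On the best constants in $\ell^p$ Donoho--Stark uncertainty principles for $k$-Hadamard operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42A38, 15B34, 94A12}
\keywords{Approximate support, best constants, $k$-Hadamard matrices, Landau--Pollak inequality}

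\begin{abstract}
Ayoush proved that, for a special $k$-Hadamard matrix $A$ and $1\le p\le2$, the $\ell^p$ approximate supports of $v$ and $Av$, with errors $\ve$ and $\eta$, have sizes whose product is at least $k(1-\ve-\eta)^p$. We study the best constant that can replace $(1-\ve-\eta)^p$. First we prove a stronger explicit bound, which equals the best constant whenever the latter is at most $1/2$. Next we show that the best constant is always within $2\ve\eta$ of $(1-\ve^p)(1-\eta^p)$, and for $1<p<2$ we find the exact asymptotics of the difference for small errors. Finally, for $k$-Hadamard matrices that need not be special, we determine the optimal dimension-dependent bound up to absolute constants.
\end{abstract}

\maketitle

\section{Introduction}

Donoho and Stark \cite{DS} showed that every non-zero $f\colon\Z_n\to\C$ satisfies
\[
\abs{\supp(f)}\,\abs{\supp(\widehat f)}\ge n,
\]
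and that a bound of this order survives when small parts of $f$ and $\widehat f$ are discarded. We ask exactly how much is lost by discarding them. We work in the framework of Wigderson and Wigderson \cite{WW}, with the term ``special'' taken from \cite{DLP} and \cite{A}.

\begin{definition}
Let $v\in\C^n\setminus\{0\}$ and $\ve\in[0,1)$. The vector $v$ is \emph{$(p,\ve)$-supported} on a set $E$ of coordinates if $\norm{v\one_{E^c}}_p\le\ve\norm v_p$. The least size of such a set is denoted by $\abs{\supp^p_\ve(v)}$.
\end{definition}

\begin{definition}
A matrix $A$ with entries of modulus at most $1$ is \emph{$k$-Hadamard} if $A^*A$ is invertible and $\norm{(A^*A)^{-1}}_{\infty\to\infty}\le1/k$. It is \emph{special $k$-Hadamard} if it is square and $A^*A=kI$.
\end{definition}

Our main object is the constant
\[
C_p(\ve,\eta)=\inf\frac{\abs{\supp^p_\ve(v)}\,\abs{\supp^p_\eta(Av)}}{k},
\]
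where the infimum runs over all $k>0$, all special $k$-Hadamard matrices $A$ and all $v\ne0$. Theorems 3.17 and 3.20 in \cite{WW} give $C_1\ge(1-\ve)(1-\eta)$ and $C_2\ge(1-\ve-\eta)_+^2$. The method of Landau and Pollak \cite{LP} improves the second bound to $C_2\ge\cos(\arcsin\ve+\arcsin\eta)_+^2$; see Lemma 4.7 in \cite{A}. Intermediate exponents were studied by Smith \cite{S}, with a different notion of concentration on the Fourier side. In the present setting they were treated by Ayoush.

\begin{thm}[\cite{A}, Thm.~1.8]\label{thm:A}
If $1\le p\le2$ and $\ve+\eta\le1$, then $C_p(\ve,\eta)\ge(1-\ve-\eta)^p$.
\end{thm}

He also showed that there is no such principle for $p>2$, and none for $1<p\le2$ if speciality is dropped (Proposition 1.9 and Theorem 1.7 in \cite{A}).

To state our main result, put
\begin{equation}\label{eq:xy}
x=\frac{\ve}{(1-\ve^p)^{1/p}},\qquad y=\frac{\eta}{(1-\eta^p)^{1/p}},
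\end{equation}
and let $\Lambda_p(\ve,\eta)$ be the infimum of those $X\in(0,1)$ for which
\begin{equation}\label{eq:main}
(x+y)\Bigl(\frac X{1-X}\Bigr)^{\frac1p}+xy\Bigl(\frac X{1-X}\Bigr)^{\frac2p-1}\ \ge\ 1 .
\end{equation}
We set $\Lambda_p(0,0)=1$. Otherwise the left-hand side is strictly increasing in $X$, and $\Lambda_p$ is the unique point of equality, except that $\Lambda_2=0$ when $xy\ge1$.

\begin{thm}\label{thm:sharp}
Let $1\le p\le2$ and $\ve,\eta\in[0,1)$.
\begin{enumerate}
\item[(i)] For every special $k$-Hadamard matrix $A$ and every $v\ne0$,
\[
\abs{\supp^p_\ve(v)}\,\abs{\supp^p_\eta(Av)}\ \ge\ k\,\Lambda_p(\ve,\eta)\ \ge\ k\,(1-\ve-\eta)_+^p .
\]
The second inequality is strict if $1<p<2$ and $(\ve,\eta)\neq(0,0)$.
\item[(ii)] We have $C_p(\ve,\eta)=\Lambda_p(\ve,\eta)$ if and only if $x+y+xy\ge1$, or $\ve\eta=0$, or $p\in\{1,2\}$.
\end{enumerate}
\end{thm}

The condition $x+y+xy\ge1$ means $\Lambda_p\le\frac12$, so the theorem computes $C_p$ whenever $C_p\le\frac12$. At $p=1$ and $p=2$ the function $\Lambda_p$ reduces to the bounds of Wigderson--Wigderson and Landau--Pollak. For $1<p<2$ it is positive on all of $[0,1)^2$. For example, $C_{3/2}(\frac12,\frac12)=0.266\ldots$, where Theorem~\ref{thm:A} gives $0$ and the finer estimates inside its proof (Proposition 4.3 and Lemmas 4.6--4.7 in \cite{A}) give less than $0.09$.

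The proof is in Section~\ref{sec:sharp}. Following the strategy of \cite{WW}, we multiply an estimate for $A$ by one for $A^*$. The gain comes from keeping track of the $\ell^2$ mass that $A$ spends on the pair of approximate supports.

Our second theorem addresses the remaining range, that of small errors. Put
\begin{gather*}
\Psi(\ve,\eta)=\max_{0\le z\le\eta}\,(p\ve z-z^p),\\
D(\ve,\eta)=4(p-1)\ve^p\eta^p+\Psi(\ve,\eta)+\Psi(\eta,\ve).
\end{gather*}

\begin{thm}\label{thm:small}
For $1\le p\le2$ and all $\ve,\eta\in[0,1)$,
\begin{equation}\label{eq:twosided}
(1-\ve^p)(1-\eta^p)-2\ve\eta\ \le\ C_p(\ve,\eta)\ \le\ (1-\ve^p)(1-\eta^p).
\end{equation}
If $1<p<2$ is fixed and $(\ve,\eta)\to(0,0)$ in any manner, then
\begin{equation}\label{eq:asymp}
C_p(\ve,\eta)=(1-\ve^p)(1-\eta^p)-(1+o(1))\,D(\ve,\eta).
\end{equation}
\end{thm}

Thus for $1<p<2$ the true loss $1-C_p$ is asymptotic to $\ve^p+\eta^p$. Theorem~\ref{thm:A} bounds it by about $p(\ve+\eta)$, and Lemmas 4.6--4.7 in \cite{A} by about $(\ve^{p/2}+\eta^{p/2})^2$. On the diagonal, \eqref{eq:asymp} becomes
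\[
C_p(\ve,\ve)=(1-\ve^p)^2-(1+o(1))(p-1)\bigl(4\ve^{2p}+2\ve^{p/(p-1)}\bigr),
\]
so the dominant correction changes at $p=\frac32$. The proof is in Section~\ref{sec:small}.

Lastly we remove the speciality assumption. Let $S_p(n,k;\ve,\eta)$ be the least value of $\abs{\supp^p_\ve(v)}\,\abs{\supp^p_\eta(Av)}$ over all $k$-Hadamard $A\in\C^{n\times n}$ and all $v\ne0$.

\begin{thm}\label{thm:general}
Let $1\le p\le2$, $\ve,\eta\in[0,\frac12]$, $1\le k\le n/216$, and put
\[
\Gamma=1+\ve\,n^{1-1/p}+(\ve\eta)^p\,n^{p-1}.
\]
Then
\[
\max\Bigl\{1,\frac{k}{100\,\Gamma}\Bigr\}\ \le\ S_p(n,k;\ve,\eta)\ \le\ \max\Bigl\{1,\frac{2300\,k}{\Gamma}\Bigr\}.
\]
The lower bound holds for all $k>0$ and all $k$-Hadamard matrices with $n$ columns.
\end{thm}

Letting $n\to\infty$ recovers Theorem 1.7 of \cite{A}, even with $\eta=0$. For fixed positive errors the product is forced to be large exactly when $k/n^{p-1}$ is large; the sequences constructed in \cite{A} have $k\asymp n^\gamma$ with $\gamma<p-1$. Theorem~\ref{thm:general} is proved in Section~\ref{sec:general}. Section~\ref{sec:remarks} treats two different exponents and states what is left open.

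\section{Notation and preliminaries}\label{sec:prelim}

We always have $1\le p\le2$, $p'$ is the conjugate exponent, $\theta=\frac2p-1$, and $x,y$ are given by \eqref{eq:xy}. Coordinates are numbered from $0$. We write $e_0$ for the first basis vector, $\one$ for the vector of ones, and $J=\one\one^{\!\top}$. The Fourier matrix $\F_n=(e^{-2\pi ijl/n})_{j,l}$ is special $n$-Hadamard. We use repeatedly that $v$ is $(p,\ve)$-supported on $E$ if and only if $\norm{v\one_{E^c}}_p\le x\norm{v\one_E}_p$, and that on any measure space
\begin{equation}\label{eq:interp}
\norm h_{p'}\le\norm h_\infty^{\theta}\norm h_2^{2/p'} .
\end{equation}

Given $A$ and $v$, put
\[
s=\abs{\supp^p_\ve(v)},\qquad t=\abs{\supp^p_\eta(Av)},\qquad X=st/k,\qquad c=\sqrt X .
\]
Let $E$ and $\Sigma$ index $s$ coordinates of $v$ and $t$ coordinates of $Av$ of largest modulus. These sets realize the two support sizes.

For lower bounds in the special case we normalize as follows. Give each coordinate mass $1/s$ in the domain and $1/t$ in the range, so that $E$ and $\Sigma$ have measure one, and take norms, integrals and inner products with respect to these measures. Then $T=\sqrt{t/(sk)}\,A$ is unitary and has integral kernel $cA$. Hence $T$ and $T^*$ have $L^1\to L^\infty$ norm at most $c$, and the Riesz--Thorin theorem gives the Hausdorff--Young inequality (cf.\ Lemma 4.1 in \cite{A})
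\begin{equation}\label{eq:HY}
\norm T_{p\to p'}\le c^\theta,\qquad\norm{T^*}_{p\to p'}\le c^\theta .
\end{equation}
After scaling $v$ we can write $v=f+u$ and
\begin{equation}\label{eq:split}
T(f+u)=\rho\,(g+w),\qquad T^*(g+w)=\rho^{-1}(f+u),
\end{equation}
where $\rho>0$, the functions $f,u,g,w$ are supported on $E,E^c,\Sigma,\Sigma^c$ respectively, and $\norm f_2=\norm g_2=1$. The $L^1$ and $L^p$ norms of $f$ and $g$ are then at most $1$, and by the choice of $E$ and $\Sigma$,
\[
\norm u_p\le x,\qquad\norm w_p\le y,\qquad\norm u_\infty\le1,\qquad\norm w_\infty\le1 .
\]
Put $\tau=\ip{Tf}g$, $r=\one_{E^c}T^*g$ and $q=\one_{\Sigma^c}Tf$. The kernel bound and Bessel's inequality give
\begin{equation}\label{eq:rq}
\abs\tau\le c,\qquad\norm r_\infty,\norm q_\infty\le c,\qquad\norm r_2^2,\norm q_2^2\le1-\abs\tau^2 .
\end{equation}
Pairing the identities \eqref{eq:split} with $g$ and $f$ we get
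\begin{equation}\label{eq:rho}
\rho=\tau+\ip ur,\qquad\rho^{-1}=\bar\tau+\ip wq .
\end{equation}
In the constructions, and throughout Section~\ref{sec:general}, norms refer to counting measure.

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
We may assume $X<1$. Multiplying the two identities \eqref{eq:rho} and using H\"older's inequality,
\begin{equation}\label{eq:prod}
1\le\bigl(\abs\tau+x\norm r_{p'}\bigr)\bigl(\abs\tau+y\norm q_{p'}\bigr).
\end{equation}
By \eqref{eq:interp} and \eqref{eq:rq},
\begin{equation}\label{eq:rp}
\norm r_{p'},\ \norm q_{p'}\le c^\theta(1-\abs\tau^2)^{1/p'} .
\end{equation}
Insert this into \eqref{eq:prod}, subtract $\abs\tau^2$ and divide by $1-\abs\tau^2$:
\begin{equation}\label{eq:mono}
1\le(x+y)\frac{\abs\tau\,c^\theta}{(1-\abs\tau^2)^{1/p}}+xy\,\frac{c^{2\theta}}{(1-\abs\tau^2)^\theta}.
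\end{equation}
The right-hand side is non-decreasing in $\abs\tau$. Replacing $\abs\tau$ by $c$ gives \eqref{eq:main}, so $X\ge\Lambda_p$.

It remains to compare $\Lambda_p$ with $(1-\ve-\eta)_+^p$. Since $\Lambda_p>0$ for $p<2$, we may assume that $\gamma=1-\ve-\eta\in(0,1)$. The numbers $x_1=\frac\ve{1-\ve}$, $y_1=\frac\eta{1-\eta}$, $z_1=\frac\gamma{1-\gamma}$ satisfy
\[
x_1y_1+y_1z_1+z_1x_1+2x_1y_1z_1=1,
\]
as one sees by clearing denominators in $\frac{x_1}{1+x_1}+\frac{y_1}{1+y_1}+\frac{z_1}{1+z_1}=1$. With $z=\gamma(1-\gamma^p)^{-1/p}$ we have $x\le x_1$, $y\le y_1$ and $z\le z_1$. At $X=\gamma^p$ the left-hand side of \eqref{eq:main} is therefore
\[
(x+y)z+xyz^{2-p}\le(x_1+y_1)z_1+x_1y_1(1+z_1)\le1 .
\]
For $p>1$ the first inequality is strict, because $z<z_1$. Hence $\Lambda_p\ge\gamma^p$, strictly so if $p>1$.
\end{proof}

\subsection{From weighted models to special matrices}

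The next lemma uses the dilation of Halmos \cite{H}. The idea of completing a block to a unitary matrix and then rotating the added coordinates to shrink the entries appears in Section IV of \cite{Ab}.

\begin{lem}\label{lem:dil}
Let $V$ be a matrix with $\norm V_{2\to2}\le1$ and entries of modulus at most $k^{-1/2}$. There is a special $k$-Hadamard matrix $A$ such that $A(v\oplus0)=\sqrt k\,Vv\oplus0$ whenever $\norm{Vv}_2=\norm v_2$.
\end{lem}

\begin{proof}
Pad $V$ with zeros to a $d\times d$ matrix, and let $L\ge d$ be a power of $2$. The matrix
\[
W=\begin{pmatrix}V&(I-VV^*)^{1/2}\\(I-V^*V)^{1/2}&-V^*\end{pmatrix}\oplus I_{L-d}
=\begin{pmatrix}V&W_1\\W_2&I_L+W_3\end{pmatrix}
\]
is unitary, and each $W_i$ has at most $d^2$ non-zero entries, of modulus at most $2$. Let $F$ be the $L\times L$ tensor power of the unitary matrix $2^{-1/2}\left(\begin{smallmatrix}1&1\\i&-i\end{smallmatrix}\right)$. All entries of both $F$ and $F^2$ have modulus $L^{-1/2}$. The unitary matrix $U=(I_d\oplus F)W(I_d\oplus F)$ has blocks $V$, $W_1F$, $FW_2$ and $F^2+FW_3F$, and the entries of the last three are $O_d(L^{-1/2})$. For large $L$ the matrix $A=\sqrt k\,U$ is thus special $k$-Hadamard. If $\norm{Vv}_2=\norm v_2$, the remaining coordinates of $U(v\oplus0)$ vanish by unitarity.
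\end{proof}

\begin{definition}
A \emph{model of size $N>0$} consists of a real $d\times d$ matrix $K$, $d\ge2$, with $\abs{K_{ij}}\le1$, and positive weights $\mu_j,\nu_i$ with $\mu_0=\nu_0=1$, such that the matrix $O_{ij}=K_{ij}\sqrt{\nu_i\mu_j/N}$ is orthogonal. We write
\[
(\K a)_i=\sum_jK_{ij}a_j\mu_j,\qquad(\K^*b)_j=\sum_iK_{ij}b_i\nu_i ,
\]
so that $\K^*\K=NI$.
\end{definition}

\begin{lem}\label{lem:model}
Suppose that in a model of size $N$ we have $\K a=\rho b$, where $\rho>0$, $a_0=b_0=1$ and
\[
\sum_{j\ge1}\mu_j\abs{a_j}^p\le x^p,\qquad\sum_{i\ge1}\nu_i\abs{b_i}^p\le y^p .
\]
Then $C_p(\ve,\eta)\le1/N$.
\end{lem}

\begin{proof}
For large $M$ put $s_j=\lceil M\mu_j\rceil$ for $j\ge1$ and $s_0=\lceil\max_{j\ge1}s_j/\mu_j\rceil$. Then $M\mu_j\le s_j\le s_0\mu_j$ for all $j$, and $s_0=M+O(1)$. Define $t_i$ from $\nu_i$ in the same way. Let $V$ be the block matrix whose $(i,j)$ block is the $t_i\times s_j$ matrix with all entries $O_{ij}/\sqrt{t_is_j}$. It is isometric on block-constant vectors and vanishes on their orthogonal complement. Its entries have modulus at most $k^{-1/2}$, where $k=NM^2$.

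Let $v$ equal $a_j\sqrt{\mu_j/s_j}$ on block $j$. Then $Vv$ equals $\rho N^{-1/2}b_i\sqrt{\nu_i/t_i}$ on block $i$. The sum of $\abs v^p$ over block $j$, divided by its sum over block $0$, is
\[
\abs{a_j}^p\mu_j^{p/2}(s_j/s_0)^{1-p/2}\le\mu_j\abs{a_j}^p .
\]
So $v$ is $(p,\ve)$-supported on its block $0$, and likewise $Vv$ is $(p,\eta)$-supported on its block $0$. By Lemma~\ref{lem:dil}, $C_p\le s_0t_0/(NM^2)$. Now let $M\to\infty$.
\end{proof}

\subsection{The range of optimality}

Let $v$ be the indicator of the subgroup of order $n$ in $\Z_{n^2}$. Then $\F_{n^2}v=nv$ and $\abs{\supp^p_\ve(v)}=\lceil(1-\ve^p)n\rceil$. Letting $n\to\infty$ gives
\begin{equation}\label{eq:comb}
C_p(\ve,\eta)\le(1-\ve^p)(1-\eta^p).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii), sufficiency]
If $p=1$ or $\ve=\eta=0$, the right-hand side of \eqref{eq:comb} is $\Lambda_p$. Now suppose $0<\Lambda_p<1$, and write $\Lambda_p=1/(1+m)$, $h=xm^{-1/p}$ and $h'=ym^{-1/p}$. Equality in \eqref{eq:main} reads $h+h'+mhh'=1$, that is, $h'=(1-h)/(1+mh)$. With $m'=\max\{m,1/m\}$, the data
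\[
\mu=(1,m),\qquad\nu=(1,m'),\qquad K=\begin{pmatrix}1&1\\\sqrt{m/m'}&-1/\sqrt{mm'}\end{pmatrix}
\]
form a model of size $1+m$, since $\sqrt{1+m}\;O=\left(\begin{smallmatrix}1&\sqrt m\\\sqrt m&-1\end{smallmatrix}\right)$. For $a=(1,h)$ we get $\K a=(1+mh)b$ with $b=(1,h'\sqrt{m/m'})$, and
\[
\mu_1a_1^p=x^p,\qquad\nu_1b_1^p=(m'/m)^{1-p/2}y^p .
\]
The last number equals $y^p$ if $p=2$, if $\eta=0$, or if $m\ge1$, which is the condition $x+y+xy\ge1$. In these cases Lemma~\ref{lem:model} gives $C_p\le\Lambda_p$. The case $\ve=0$ follows by passing to $A^*$.

Finally let $p=2$ and $xy\ge1$. Decreasing the errors so that $xy$ is just below $1$ makes $C_2=\Lambda_2$ arbitrarily small. As $C_2$ is non-increasing in each variable, $C_2(\ve,\eta)=0$.
\end{proof}

\begin{remark}
If $\Lambda_p=1/n$ for an integer $n\ge2$, then the bound is attained exactly by $\F_n$ and $v=(1,h,\dots,h)$, because $\F_nv=(1+mh)(1,h',\dots,h')$. Vectors of this shape serve in \cite{A} as counterexamples for $p>2$.
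\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii), necessity]
Let $1<p<2$, $xy>0$ and $C_p=\Lambda_p=:\Lambda\in(0,1)$. We must show that $\Lambda\le\frac12$. Take a sequence of pairs $(A,v)$ with $X\to\Lambda$. The right-hand side of \eqref{eq:mono} is continuous, strictly increasing in $\abs\tau$, and equal to $1$ when $\abs\tau=c=\sqrt\Lambda$. Hence $\abs\tau\to\sqrt\Lambda$. As $x,y>0$, \eqref{eq:prod} then forces both inequalities \eqref{eq:rp} to become equalities in the limit. For $r$ this means
\[
\int\abs r^2(\abs r/c)^{p'-2}\to1-\Lambda .
\]
Compare this with \eqref{eq:rq}, recalling that $p'>2$. We obtain $\norm r_2^2\to1-\Lambda$, and for each fixed $\lambda\in(0,1)$ the part of $r$ on $\{\abs r\le\lambda c\}$ tends to $0$ in $L^2$. The rest of $r$ has $L^1$ norm at most $\norm r_2^2/(\lambda c)$. The same holds for $q$. Using $\norm T_{1\to\infty}\le c$ and letting $\lambda\to1$,
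\[
\limsup\abs{\ip{Tr}q}\le(1-\Lambda)^2/\sqrt\Lambda .
\]
On the other hand $\norm{T^*g-\bar\tau f-r}_2^2=1-\abs\tau^2-\norm r_2^2\to0$, so
\[
\ip{Tr}q=\ip{g-\bar\tau Tf}q+o(1)=-\bar\tau\norm q_2^2+o(1).
\]
Therefore $\sqrt\Lambda\,(1-\Lambda)\le(1-\Lambda)^2/\sqrt\Lambda$, which is $\Lambda\le\frac12$.
\end{proof}

\section{Proof of Theorem \ref{thm:small}}\label{sec:small}

The proof of Theorem~\ref{thm:sharp}(i) did not use the bound on the entries of $A$ in $\Sigma^c\times E^c$. Both lower estimates in this section do.

\subsection{An inequality of Landau--Pollak type}

For $p=2$ the following proposition is the Landau--Pollak bound.

\begin{prop}\label{prop:LP}
If $A$ is special $k$-Hadamard and $v\ne0$, then
\[
X^{1/p}+(2X)^\theta\ve\eta\ \ge\ (1-\ve^p)^{1/p}(1-\eta^p)^{1/p}.
\]
\end{prop}

\begin{proof}
Consider the sesquilinear form
\[
B(h,h')=\ip{Th}g\ip{Tf}{h'}-\tau\ip{Th}{h'}=\ip{Th\wedge Tf}{g\wedge h'} .
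\]
The Cauchy--Schwarz inequality in the exterior square gives $\abs{B(h,h')}\le\norm h_2\norm{h'}_2$, and the kernel bound gives $\abs{B(h,h')}\le2X\norm h_1\norm{h'}_1$. By the Riesz--Thorin theorem, $\abs{B(u,w)}\le(2X)^\theta xy$. Since $B(f,\cdot)=0$ and $B(\cdot,g)=0$, \eqref{eq:split} yields
\[
B(u,w)=B(f+u,g+w)=1-\tau\ip{T(f+u)}{g+w}.
\]
By \eqref{eq:HY} it follows that
\[
1\le c^{1+\theta}(1+x^p)^{1/p}(1+y^p)^{1/p}+(2X)^\theta xy .
\]
This is the claim, as $c^{1+\theta}=X^{1/p}$, $1+x^p=(1-\ve^p)^{-1}$ and $1+y^p=(1-\eta^p)^{-1}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:twosided}]
The upper bound is \eqref{eq:comb}. For the lower bound assume $X\le1$ and put $\Omega=(1-\ve^p)(1-\eta^p)$. By Proposition~\ref{prop:LP} and the convexity of $z\mapsto z_+^p$,
\[
X\ge(\Omega^{1/p}-2^\theta\ve\eta)_+^p\ge\Omega-p\,2^\theta\ve\eta .
\]
Finally, $2^\theta\le1+\theta=2/p$.
\end{proof}

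For the rest of the section $1<p<2$ is fixed. If $\ve\eta=0$, then $D=0$ and \eqref{eq:asymp} follows from \eqref{eq:twosided}, so let $x,y>0$. The function $D$ is non-decreasing in each variable. Since $\Psi(\lambda x,\lambda^{1/(p-1)}y)=\lambda^{p'}\Psi(x,y)$ and $1/(p-1)>1$,
\begin{equation}\label{eq:scale}
D(\lambda x,\lambda y)\le\lambda^{2p'}D(x,y)\qquad(\lambda\ge1).
\end{equation}
In particular $D(x,y)\sim D(\ve,\eta)$, and \eqref{eq:asymp} is equivalent to
\begin{equation}\label{eq:goal}
1/C_p=(1+x^p)(1+y^p)+(1+o(1))\,D(x,y).
\end{equation}
Below, asymptotic notation refers to $(x,y)\to(0,0)$. It is uniform in $A$ and $v$, but may depend on $p$ and on the auxiliary parameters $\lambda,\delta$.

\subsection{The asymptotic lower bound}

\begin{proof}[Proof of ``$\le$'' in \eqref{eq:goal}]
We may assume $X\le1$, so that $c=1+o(1)$ by \eqref{eq:twosided}. Put $P=c^{-1}\int\abs{ur}$ and $Q=c^{-1}\int\abs{wq}$. By \eqref{eq:interp} and \eqref{eq:rq}, $P\le x/c$ and $Q\le y/c$, so both are $o(1)$. By \eqref{eq:rho}, $\rho\le c(1+P)$ and $\rho^{-1}\le c(1+Q)$, whence
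\begin{equation}\label{eq:PQ}
1/X\le(1+P)(1+Q).
\end{equation}
On $E^c$ we have $r=\rho^{-1}u-T^*w$ by \eqref{eq:split}, and therefore
\begin{equation}\label{eq:point}
\abs r/c\le\min\bigl\{1,\ (1+Q)\abs u+\abs{T^*w}/c\bigr\}.
\end{equation}
The symmetric estimate holds for $q$.

Fix $\lambda>1$, and choose $\delta\in(0,\frac12)$ with $(1-\delta)^{-2}<\lambda$ and $1-\delta^{2-p}>1/\lambda$. Let $u_0,u_1,u_2$ be the parts of $u$ on which $\abs u\le\delta$, $\delta<\abs u<1-\delta$ and $\abs u\ge1-\delta$, and split $w$ in the same way. Let $P_i,Q_i$ be the corresponding parts of $P,Q$. Put $\alpha=\norm{u_0}_p\le x$ and $\beta=\norm{w_0}_p\le y$, and let $\sigma,\sigma'$ be the measures of the supports of $u_1,w_1$. Errors will be compared with
\[
R=x^py^p+x\beta+y\alpha+\alpha^p+\beta^p+\sigma+\sigma' ,
\]
which is $o(1)$ because $\sigma\le(x/\delta)^p$ and $\sigma'\le(y/\delta)^p$.

\emph{Small values.} By \eqref{eq:point} and \eqref{eq:HY},
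\begin{equation}\label{eq:P0}
P_0\le(1+o(1))(\delta^{2-p}\alpha^p+y\alpha),
\end{equation}
and by symmetry $Q_0=O(R)$. Let $\ell=\norm{w_1+w_2}_1\le\sigma'+y^p/(1-\delta)$. Then $Q\le Q_0+\ell$ and $\abs{T^*(w_1+w_2)}\le c\ell$. Since $\abs u\le1$, \eqref{eq:point} implies
\begin{equation}\label{eq:point2}
\abs r/c\le\min\{1,\abs u+\gamma+\phi\},\qquad\gamma=Q_0+2\ell,\quad\phi=\abs{T^*w_0}/c .
\end{equation}
Here $\norm\phi_{p'}\le\beta/c$, $\gamma=o(1)$ and $x^p\gamma\le2x^py^p/(1-\delta)+o(R)$.

\emph{Middle values.} Let $\kappa>0$ be the minimum of $z^p-z^2$ on $[\delta,1-\delta]$. By \eqref{eq:point2} and the inequalities of H\"older and Young, for small $x,y$,
\begin{equation}\label{eq:P1}
\begin{split}
P_1&\le\norm{u_1}_p^p-\kappa\sigma+\gamma\sigma+\sigma^{1/p}\beta/c\\
&\le\norm{u_1}_p^p-\tfrac\kappa2\sigma+O(\beta^{p'}).
\end{split}
\end{equation}
Since $p'>p$, the last term is $o(R)$.

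\emph{Large values.} For $z>0$ and $\psi\ge0$, concavity gives
\[
z\min\{1,z+\psi\}\le z(z+\psi)^{p-1}\le z^p+(p-1)z^{p-1}\psi .
\]
Moreover $(1-\delta)\abs{u_2}^{p-1}\le\abs{u_2}^p\le\abs{u_2}$. Hence, by \eqref{eq:point2},
\begin{equation}\label{eq:P2}
P_2\le\norm{u_2}_p^p+\frac{p-1}{1-\delta}\,(x^p\gamma+x\beta/c).
\end{equation}

Add \eqref{eq:P0}, \eqref{eq:P1} and \eqref{eq:P2}, using $\norm{u_1}_p^p+\norm{u_2}_p^p\le x^p-\alpha^p$:
\[
P\le x^p+\frac{p-1}{(1-\delta)^2}(2x^py^p+x\beta)+y\alpha-(1-\delta^{2-p})\alpha^p-\frac\kappa2\sigma+o(R).
\]
The right-hand side is $x^p+O(R)$. Insert this and the symmetric bound for $Q$ into \eqref{eq:PQ}:
\begin{multline*}
1/X-(1+x^p)(1+y^p)\le\frac{4(p-1)x^py^p+p(x\beta+y\alpha)}{(1-\delta)^2}\\
-(1-\delta^{2-p})(\alpha^p+\beta^p)-\frac\kappa2(\sigma+\sigma')+o(R).
\end{multline*}
The choice of $\delta$ leaves room to absorb $o(R)$ term by term. For small $x,y$ the right-hand side is thus at most
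\[
4(p-1)\lambda x^py^p+\lambda^{-1}(p\lambda^2x\beta-\beta^p)+\lambda^{-1}(p\lambda^2y\alpha-\alpha^p)\le D(\lambda^2x,\lambda^2y).
\]
Apply \eqref{eq:scale} and let $\lambda\to1$.
\end{proof}

\subsection{A three-level construction}

\begin{lem}\label{lem:three}
For small $\xi,\zeta>0$ put $N=(1+\xi)(1+\zeta)$ and $\omega=2\xi\zeta/(2-N)$. The following data form a model of size $N$:
\[
K=\begin{pmatrix}1&1&\zeta\\1&-1&-1\\\xi&-1&\omega\end{pmatrix},\qquad
\begin{aligned}
\mu&=\Bigl(1,\ \xi\,\frac{1+\zeta}{1-\zeta},\ \frac{2-N}{\zeta(1-\zeta)}\Bigr),\\
\nu&=\Bigl(1,\ \zeta\,\frac{1+\xi}{1-\xi},\ \frac{2-N}{\xi(1-\xi)}\Bigr).
\end{aligned}
\]
\end{lem}

\begin{proof}
Directly from the definitions,
\begin{equation}\label{eq:ids}
\zeta\mu_2=1-\mu_1,\qquad\omega\mu_2=\frac{2\xi}{1-\zeta}=\mu_1+\xi,\qquad\zeta\omega\mu_2=\mu_1-\xi .
\end{equation}
These identities say that $OO^{\!\top}$ is diagonal. Exchanging $\xi$ and $\zeta$ transposes $O$, so $O^{\!\top}O$ is diagonal too. Since $(OO^{\!\top})O=O(O^{\!\top}O)$ and $O$ has no zero entry, all diagonal entries of these two matrices are equal. The first entry of $OO^{\!\top}$ is $(1+\mu_1+\zeta^2\mu_2)/N=(1+\zeta+\mu_1(1-\zeta))/N=1$.
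\end{proof}

\begin{proof}[Proof of ``$\ge$'' in \eqref{eq:goal}]
Write $D=D(x,y)$. The maxima defining $\Psi(x,y)$ and $\Psi(y,x)$ are attained at
\[
\beta_*=\min\{y,x^{1/(p-1)}\}=o(x),\qquad\alpha_*=\min\{x,y^{1/(p-1)}\}=o(y).
\]
As $\beta_*^p\le x\beta_*$ and $\alpha_*^p\le y\alpha_*$, we have
\begin{equation}\label{eq:stars}
\beta_*^p\le x\beta_*\le\frac{\Psi(x,y)}{p-1},\qquad\alpha_*^p\le y\alpha_*\le\frac{\Psi(y,x)}{p-1}.
\end{equation}
Also $\alpha_*\beta_*=o(D)$, since this product is $o(x\beta_*)$ if $y\le x$ and $o(y\alpha_*)$ otherwise.

Fix $\lambda\in(0,1)$. Put $\alpha=\lambda\alpha_*$, $\beta=\lambda\beta_*$, $\xi_0=x^p-\alpha^p$ and $\zeta_0=y^p-\beta^p$, and take the model of Lemma~\ref{lem:three} with
\begin{align*}
\xi&=\xi_0+\lambda\bigl(2(p-1)\xi_0\zeta_0+p\,\xi_0^{1/p}\beta\bigr),\\
\zeta&=\zeta_0+\lambda\bigl(2(p-1)\xi_0\zeta_0+p\,\zeta_0^{1/p}\alpha\bigr).
\end{align*}
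Then $\xi\sim\xi_0\asymp x^p$ and $\zeta\sim\zeta_0\asymp y^p$. Let
\[
a_2=\alpha\mu_2^{-1/p}\sim\alpha\zeta^{1/p}=o(\zeta),\qquad b_2=\beta\nu_2^{-1/p}\sim\beta\xi^{1/p}=o(\xi),
\]
let $\rho=(1+\xi)(1+a_2)/(1+b_2)=1+o(1)$, and define $a=(1,a_1,a_2)$ by
\[
\mu_1a_1=\xi+\omega\mu_2a_2-\rho b_2 .
\]
By \eqref{eq:ids}, $(\zeta+\omega)\mu_2=1+\xi$. It follows that $\K a=\rho b$ with $b=(1,b_1,b_2)$ for some $b_1$. The last coordinate of the identity $\K^*b=(N/\rho)a$ gives the symmetric formula
\[
\nu_1b_1=\zeta+\omega\nu_2b_2-(N/\rho)a_2 .
\]
Now $\mu_1a_1/\xi=1-(1+o(1))b_2/\xi+o(\zeta)$, so
\begin{align*}
\mu_1a_1^p&=\xi\Bigl(\frac{1-\zeta}{1+\zeta}\Bigr)^{p-1}\Bigl(\frac{\mu_1a_1}\xi\Bigr)^p\\
&=\xi-(1+o(1))\bigl(2(p-1)\xi\zeta+p\,\xi^{1/p}\beta\bigr).
\end{align*}
Since $\lambda<1$, this is at most $\xi_0$ for small $x,y$. Thus $\mu_1a_1^p+\mu_2a_2^p\le\xi_0+\alpha^p=x^p$, and in the same way $\nu_1b_1^p+\nu_2b_2^p\le y^p$. Lemma~\ref{lem:model} gives $1/C_p\ge N$.

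It remains to estimate $N$. By \eqref{eq:stars}, both $\xi-x^p$ and $\zeta-y^p$ are $O(D)$, and $\xi_0\zeta_0=x^py^p+o(D)$. Furthermore $\xi_0^{1/p}\ge x-\alpha$, $\zeta_0^{1/p}\ge y-\beta$ and $\alpha\beta=o(D)$. Hence
\begin{align*}
N-(1&+x^p)(1+y^p)=(\xi-x^p)+(\zeta-y^p)+o(D)\\
&\ge4(p-1)\lambda x^py^p+p\lambda^2(x\beta_*+y\alpha_*)-\alpha_*^p-\beta_*^p-o(D)\\
&\ge\bigl(1-p'(1-\lambda^2)-o(1)\bigr)D,
\end{align*}
where the last step uses \eqref{eq:stars} again. Letting $\lambda\to1$ completes the proof of \eqref{eq:goal}, and of Theorem~\ref{thm:small}.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

\subsection{The lower bound}

\begin{prop}\label{prop:gen}
If $A$ is $k$-Hadamard with $n$ columns and $v\ne0$, then
\[
(X+yX^{1/p})(1+xn^{1/p'})\ge1 .
\]
\end{prop}

\begin{proof}
Scale $v$ so that $f=v\one_E$ has $\norm f_2=1$; then $\norm f_p\le\norm f_1\le\sqrt s$. The matrix $G=A^*A$ is Hermitian, so $G^{-1}$ has norm at most $1/k$ on $\ell^\infty$, on $\ell^1$, and hence on $\ell^2$. The vector $h=AG^{-1}f$ therefore satisfies $\norm h_\infty\le\sqrt s/k$ and $\norm h_2^2=\ip{G^{-1}f}f\le1/k$. By \eqref{eq:interp}, $\norm h_{p'}\le s^{-1/2}(s/k)^{1/p}$. Splitting $\ip{Av}h=\ip vf=1$ into sums over $\Sigma$ and $\Sigma^c$ gives
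\[
1\le\norm{Av}_\infty\bigl(t\norm h_\infty+yt^{1/p}\norm h_{p'}\bigr)\le s^{-1/2}\norm{Av}_\infty(X+yX^{1/p}).
\]
On the other hand, $\norm{Av}_\infty\le\norm v_1\le\norm f_1+n^{1/p'}x\norm f_p\le\sqrt s\,(1+xn^{1/p'})$.
\end{proof}

For $\ve,\eta\le\frac12$ we have $x\le2\ve$ and $y\le2\eta\le1$. According to which of $X$ and $yX^{1/p}$ is larger, the proposition gives
\[
1/X\le\max\bigl\{2+4\ve n^{1/p'},\ (2+8\ve\eta\,n^{1/p'})^p\bigr\}\le100\,\Gamma .
\]
Together with $st\ge1$, this is the lower bound in Theorem~\ref{thm:general}.

\subsection{Matching examples}

As in Section 3 of \cite{A}, we use rank-one perturbations and direct sums. Here the perturbation is adapted to the vector, which makes its image exactly sparse.

\begin{lem}\label{lem:rank}
Let $t\le d$ belong to $\{1,4,16,\dots\}$ and let $0<27k\le d$. Suppose that $a\in[0,\infty)^d$ is non-zero and $27k\norm a_\infty\le t\norm a_1$. Then there are a $k$-Hadamard matrix $A_0\in\C^{d\times d}$ and a set $\Sigma$ of size $t$ such that $A_0a=\frac13\norm a_1\one_\Sigma$.
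\end{lem}

\begin{proof}
Assume $\norm a_1=1$. The $t\times t$ tensor power $H_t$ of the $4\times4$ matrix $J-2I$ has entries $\pm1$ and satisfies $H_t^*H_t=tI$ and $H_t\one=\sqrt t\,\one$. Hence $H=\sqrt{27k/d}\;H_t\otimes\F_{d/t}$ has entries of modulus at most $1$, $H^*H=27kI$, and $\gamma H\one=\one_\Sigma$, where $\abs\Sigma=t$ and $\gamma=\sqrt{t/(27kd)}$. Put
\[
Y=I-a\one^{\!\top}+\gamma J,\qquad A_0=\tfrac13HY=\tfrac13\bigl(H-(Ha)\one^{\!\top}+\one_\Sigma\one^{\!\top}\bigr).
\]
Since $\norm{Ha}_\infty\le1$, the entries of $A_0$ have modulus at most $1$. Clearly $A_0a=\frac13\one_\Sigma$. The matrix $Y$ fixes $\one^\perp$ pointwise and sends $a$ to $\gamma\one$, so $Y^{-1}=I-J/d+a\one^{\!\top}/(\gamma d)$. Consequently
\[
(A_0^*A_0)^{-1}=\frac1{3k}Y^{-1}(Y^{-1})^*=\frac1{3k}\Bigl(I-\frac Jd+\frac{27k}t\,aa^{\!\top}\Bigr).
\]
Each of the three matrices in the bracket has norm at most $1$ on $\ell^\infty$.
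\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:general}]
Let $d$ be a power of $4$ with $n/8<d\le n/2$, and let $l=\lceil k\rceil\le2k$. Then $d\ge27k$ and $n-d-l\ge k$. For any $A_0$ from Lemma~\ref{lem:rank}, the $n\times n$ matrix $A=A_0\oplus\F_l\oplus\F_{n-d-l}$ is therefore $k$-Hadamard. Write $\Gamma=\Gamma_1+\Gamma_2$ with $\Gamma_1=1+\ve n^{1/p'}$ and $\Gamma_2=(\ve\eta)^pn^{p-1}$. Put $h=\ve d^{-1/p}\le\frac12$, so that $hd\ge\ve n^{1/p'}/3$.

\emph{Case 1: $\Gamma_2\le6\Gamma_1$.} Take $a=(1,h,\dots,h)$, for which $\norm a_1\ge\max\{1,\Gamma_1/3\}$. Let $t\ge1$ be the least power of $4$ with $t\norm a_1\ge27k$. Then $t\le d$, and the lemma applies. The vector $v=a\oplus0\oplus0$ is $(p,\ve)$-supported on one coordinate, and $Av$ has exactly $t$ non-zero coordinates. Finally,
\[
t\le\max\{1,324k/\Gamma_1\}\le\max\{1,2268k/\Gamma\}.
\]

\emph{Case 2: $\Gamma_2>6\Gamma_1$.} Take $a=h\one$, and let $t\ge1$ be the least power of $4$ with $t\ge162k/\Gamma_2$. Since $\Gamma_2>6$ we have $t\le d$, and the lemma applies. The vector $v=a\oplus e_0\oplus0$ is $(p,\ve)$-supported on one coordinate. Its image $Av=\frac{hd}3\one_\Sigma\oplus\one\oplus0$ is $(p,\eta)$-supported on $\Sigma$, because
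\[
l\le2k\le t\,\Gamma_2/81\le\eta^p\,t\,(hd/3)^p .
\]
Here $t\le\max\{1,648k/\Gamma_2\}\le\max\{1,756k/\Gamma\}$.
\end{proof}

\section{Further remarks}\label{sec:remarks}

\subsection{Two exponents}
One may measure $v$ in $\ell^{p_1}$ and $Av$ in $\ell^{p_2}$, with $p_1,p_2\in[1,2]$, and define $x$, $y$ and $X$ accordingly. Using \eqref{eq:rp} with $p_1$ for $r$ and with $p_2$ for $q$, the proof of Theorem~\ref{thm:sharp}(i) gives, for $X<1$ and $Z=X/(1-X)$,
\[
xZ^{1/p_1}+yZ^{1/p_2}+xyZ^{1/p_1+1/p_2-1}\ge1 .
\]
This bound is again optimal when $x+y+xy\ge1$, by the same two-level model with $h=xm^{-1/p_1}$ and $h'=ym^{-1/p_2}$.

\subsection{What remains open}
We have not found the exact value of $C_p(\ve,\eta)$ when $1<p<2$, $\ve\eta>0$ and $x+y+xy<1$. In that region it is strictly larger than $\Lambda_p$, it satisfies \eqref{eq:twosided}, and near the origin it is given by \eqref{eq:asymp}. We do not know whether the models of Lemma~\ref{lem:three}, which are asymptotically optimal, are exactly optimal for all sufficiently small errors.

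\end{document}
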